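\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{\bf Sharp False Discovery Rates of Feature-level Filters\\ under Group Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under group knockoffs, the signs of null feature statistics can be flipped only a whole group at a time. Gu, Chen and He proposed two filters for such statistics: a naive filter, whose false discovery rate (FDR) they left open, and a feature-versus-group (FVG) filter with a correction factor $1.93$. We study the worst case of both over all statistics with this symmetry. With one knockoff copy, target level $\alpha$ and groups of size at most $m$, the worst-case FDR of the naive filter is
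\[
\min\Bigl\{1,\ \alpha\log_2\frac{\log m}{\log\log\log m}\Bigr\}+O(\alpha),
\]
uniformly in $\alpha$ and $m\ge16$. Control is restored by giving negative statistics any weight above one and enlarging the offset by an iterated logarithm. We find the critical coefficient of this logarithm. Below half of that coefficient, no valid filter based on the feature statistics can even make one discovery whenever the corrected rule does. For the FVG filter with $M$ knockoff copies, we identify the smallest factor that is valid for all levels and group sizes. It equals $\log M+O(1)$, is at least $1.5$ for $M=1$, and exceeds $1.93$ for every $M\ge2$.
\end{abstract}

\section{Introduction}

\subsection{Selecting Features with Group Knockoffs}

The knockoff filter \citep{BC15,CFJL18} selects features with a finite-sample guarantee on the false discovery rate (FDR). In genetic studies it has little power for variants that are strongly correlated with their neighbors. Group knockoffs \citep{DB16} recover the power by testing groups of correlated variants, but a selected group may be too large to interpret. In the Alzheimer's disease analysis of \citet{GCH24}, the largest one contains 314 variants.

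It is therefore attractive to keep the group knockoffs, compute a statistic $W_j$ for each feature, and report only the features with large positive $W_j$. The null signs are then independent between groups but may be arbitrarily related within a group. In this article, we ask how much this weaker symmetry costs.

\subsection{Existing Results and Their Limitations}

\citet{GCH24} give two main filters for this setting. The \emph{naive filter} replaces the offset $1$ of the usual knockoff filter by $\phi(t)$, the largest number of statistics of magnitude at least $t$ in any one group. An earlier preprint stated that it controls the FDR \citep[Theorem 2]{GH24}. The later article makes no such claim, and reports that the filter stays below the target level in simulations. We know of no previous counterexample or sharp bound.

The \emph{feature-versus-group (FVG) filter} splits the statistics into rows with independent null signs and gives each row an error budget, following \citet{LM21}. With one knockoff copy it provably controls the FDR once the target level is divided by $1.93$, the constant in a maximal inequality of \citet{KS19}. \citet{GCH24} regard this factor as technical and omit it in their experiments. They also state a version for multiple knockoffs \citep{GZ19} with the same factor, without a theorem.

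Other work on dependence does not settle these questions. \citet{Z26} shows that the ordinary knockoff threshold can have FDR near one when null signs are dependent, and rules out deterministic monotone repairs that use only the two tail counts. The filters above also use the group structure, and their null signs are exactly independent between groups. Results on FDR under block dependence, such as those of \citet{NF25}, concern $p$-values.

\subsection{Our Contribution}

We prove three results. In each, the worst case is taken over all feature statistics with the symmetry that group knockoffs provide.
\begin{itemize}
\item We determine the worst-case FDR of the naive filter up to an additive $O(\alpha)$, for any fixed number of knockoff copies (Theorem \ref{thm:naive}). The inflation is unbounded, but only doubly logarithmic in the group size.
\item With one copy, we find the critical size of an iterated-logarithm offset that restores FDR control. Up to a factor of two in its coefficient, the lower bound applies to every way of pruning, enlarging or replacing a nonempty selection by another nonempty one on the basis of the $W_j$'s (Theorem \ref{thm:repair}).
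\item We find the smallest factor that makes the FVG filter valid for all levels and group sizes (Theorem \ref{thm:fvg}). The factor cannot be dropped with one copy, and $1.93$ is too small with two or more.
\end{itemize}
The decomposition into rows is due to \citet{GH24} and \citet{GCH24}. Exponential martingales were applied to knockoff paths by \citet{KS19} and \citet{KR20}. Repeated trials on widely separated scales are the classical mechanism behind laws of the iterated logarithm; here the scale is the group size.

Section \ref{sec:method} states the results, Section \ref{sec:examples} gives two explicit counterexamples, and Section \ref{sec:disc} discusses what remains open. The theorems are proved in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Problem Statement}

Features $X_1,\ldots,X_p$ are partitioned into groups $B_1,\ldots,B_K$. Feature $j\in B_k$ is null if $X_j\perp Y\mid \mathbf X_{-B_k}$. As in Theorem 1 of \citet{GCH24}, we assume that this implies $\mathbf X_{B_k}\perp Y\mid \mathbf X_{-B_k}$, so each group is entirely null or entirely non-null. The false discovery proportion (FDP) is the fraction of selected features that are null, with $0/0=0$, and $\FDR=\E(\FDP)$.

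Given $M\ge1$ group knockoff copies, each feature receives a magnitude $\tau_j\ge0$ and a label $\kappa_j\in\{0,\ldots,M\}$. The label names the copy with the largest importance score, where $0$ is the original and ties are broken at random. We put $W_j=\tau_j$ if $\kappa_j=0$ and $W_j=-\tau_j$ otherwise, and we ignore features with $\tau_j=0$. Permuting the copies of a null group does not change the law of the data. The statistics of \citet{GCH24} therefore have the following property.
\begin{itemize}
\item[(S)] Applying one permutation of $\{0,\ldots,M\}$ to all labels in a null group leaves the joint law of $(\tau_j,\kappa_j)_{j\le p}$ unchanged.
\end{itemize}
A \emph{filter} is a possibly randomized map from the groups and $W=(W_1,\ldots,W_p)$ to a set of features. It is \emph{valid at level} $\alpha\in(0,1)$ if $\FDR\le\alpha$ for all groups, null sets and laws satisfying (S). We write $\log$ for the natural logarithm and $H_m=\sum_{l=1}^m 1/l$.

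\subsection{Least Favorable Feature Statistics}

An \emph{array} consists of fixed groups, a null set, magnitudes $\tau_j^*$ and base labels $\kappa_j^*$. It generates $W$ by applying an independent uniform permutation to the base labels of each null group. Arrays satisfy (S). Conversely, applying such permutations to a draw from a law satisfying (S) shows that this law is a mixture of arrays. It is thus enough to study arrays.

An array is \emph{coherent} if all base labels are $0$. Its non-null statistics are positive. Each of its null groups is entirely positive with probability $1/(M+1)$ and entirely negative otherwise. All our lower bounds except the one in Theorem \ref{thm:fvg} use coherent arrays. The next result shows that arrays arise from actual knockoff problems.

\begin{prop}\label{prop:real}
The law of $W$ under any array is a total variation limit of laws obtained from Gaussian linear models with the same groups and null set, exact group knockoffs, and feature-specific scores. For $M=1$ one may take $W_j=W_j^*\,\mathrm{sign}(T_j-\widetilde T_j)$, where $W_j^*$ is a constant and $T_j,\widetilde T_j$ are absolute marginal correlations with the response.
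\end{prop}

The proof is in Appendix \ref{app:prelim}. Throughout, we sort each group by decreasing magnitude, breaking ties by index, and let \emph{row} $l$ consist of the $l$-th features of the groups. In an array, the null statistics of one row are independently positive with probability $1/(M+1)$.

\subsection{Naive Filter}

Let
\[
R(t)=\#\{j:W_j\ge t\},\quad N(t)=\#\{j:W_j\le -t\},\quad \phi(t)=\max_k\#\{j\in B_k:|W_j|\ge t\},
\]
where $t$ ranges over the positive magnitudes. The naive filter calls $t$ \emph{eligible} if
\begin{equation}\label{eq:naive}
\phi(t)+N(t)\le M\alpha R(t).
\end{equation}
It selects $\{j:W_j\ge t\}$ for the smallest eligible $t$, and nothing if there is none. This is Algorithm 1 of \citet{GCH24} for $M=1$ and Algorithm 2 of \citet{GH24} for general $M$. Let $F_M(\alpha,m)$ be the supremum of its FDR under (S) when all groups have size at most $m$.

\begin{thm}\label{thm:naive}
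For each $M\ge1$ there is a constant $C_M$ such that, for all $\alpha\in(0,1)$ and $m\ge16$,
\[
\Bigl|F_M(\alpha,m)-\min\{1,\,M\alpha\Lambda\}\Bigr|\le C_M\,\alpha,
\qquad\text{where }\Lambda=\log_{M+1}\frac{\log m}{\log\log\log m}.
\]
Moreover, $F_1(\alpha,m)\le\alpha(3+\log_2H_m)$ for all $m\ge1$.
\end{thm}

The proof is in Appendix \ref{app:naive}. To see where the rate comes from, take $M=1$. The offset $\phi(t)$ pays for one group of the current size. When much larger groups pass the threshold, earlier negative statistics become negligible and the filter gets a fresh trial. A trial with $r$ null groups succeeds with probability $2^{-r}$ and then gives an FDP of about $r\alpha$. A fresh trial requires the group size to grow by a power of $r$, so there is room for about $\log m/\log r$ trials. Solving $2^r=\log m/\log r$ gives $r=\Lambda+O(1)$.

\subsection{Corrections of the Naive Filter}

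Let $M=1$. For $c\ge1$ and a positive nondecreasing function $h$, the \emph{$(h,c)$-filter} replaces \eqref{eq:naive} by
\begin{equation}\label{eq:hc}
\phi(t)\,h(\phi(t))+cN(t)\le\alpha R(t).
\end{equation}
For $c>1$, let $\theta(c)$ be the positive root of $e^{\theta}+e^{-c\theta}=2$, and put $\theta(1)=0$. This function is continuous and increasing. For example, $\theta(2)=\log\{(1+\sqrt5)/2\}$.

\begin{thm}\label{thm:repair}
Let $M=1$, $c\ge1$, $\alpha\in(0,1)$ and $h(l)=A\log\log(l+2)+A_0$, with $A\ge0$ and $A_0>0$.
\begin{enumerate}
\item[(a)] If $A\theta(c)>1$, the $(h,c)$-filter is valid at level $\alpha$ once $A_0$ exceeds a constant that depends only on $A$ and $c$.
\item[(b)] If $A\theta(c)<1$, the $(h,c)$-filter is not valid at level $\alpha$, whatever $A_0$ is.
\item[(c)] If $A\theta(c)<1/2$, then, whatever $A_0$ is, no filter valid at level $\alpha$ selects a nonempty set whenever the $(h,c)$-filter does.
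\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:repair}. A sufficient $A_0$ in (a) can be computed from Lemma \ref{lem:general}. Taking $A=0$ and $A_0=c$ in (c) shows that the naive filter cannot be repaired by dividing $\alpha$ by a constant, even if its selection is then pruned to any nonempty subset. Taking $c=1$ shows that an iterated-logarithm offset alone does not suffice either.

\subsection{FVG Filter}

Let $v_l\ge0$ be budgets that sum to one and depend only on the magnitudes. The first choice suggested by \citet[Remark 1]{GCH24} makes $v_l$ proportional to the sum of the magnitudes in row $l$. We call these the \emph{proportional budgets}. Let $R_l(t)$ and $N_l(t)$ be the counts $R(t)$ and $N(t)$ restricted to row $l$. The FVG filter with factor $c>0$ chooses row thresholds $t_l$ to maximize the number of selections $R=\sum_lR_l(t_l)$, subject to
\begin{equation}\label{eq:fvg}
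1+N_l(t_l)\le v_l\,\frac{M\alpha}{c}\,R
\quad\text{for each row containing a magnitude at least }t_l.
\end{equation}
Algorithms 2 and 3 of \citet{GCH24} solve this problem with $c=1.93$.

Toss a coin that shows heads with probability $1/(M+1)$, let $S_x$ be the number of heads before the $x$-th tail, and define
\[
\rho_M=M\,\E\Bigl(\sup_{x\ge1}\frac{S_x}{x}\Bigr).
\]
The inequality of \citet{KS19} states that $\rho_1\le1.93$.

\begin{thm}\label{thm:fvg}
Under (S), the FVG filter with factor $c$ has $\FDR\le\alpha\rho_M/c$. With the proportional budgets,
\[
\lim_{\alpha\to0}\ \sup\ \frac{\FDR}{\alpha}=\frac{\rho_M}{c},
\]
where the supremum is over all groups, null sets and laws satisfying (S). Moreover, $H_{M+1}\le\rho_M\le H_{M-1}+2$ and $\rho_2>1.95$.
\end{thm}

The proof is in Appendix \ref{app:fvg}. The upper bound is the argument of \citet{GCH24}, with a biased coin. The new part is that the filter can be steered to the least favorable threshold for every realization of the null signs. Since $H_2=1.5$ and $H_4>2$, the choice $c=1$ fails for every $M$, and $c=1.93$ fails for every $M\ge2$, at all sufficiently small levels.

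\section{Two Explicit Examples}\label{sec:examples}

Both examples concern the naive filter with $M=1$.

\subsection{Groups of Size Two}

Let $\alpha=0.01$. Consider the coherent array whose distinct magnitudes, in decreasing order, belong to
\begin{enumerate}
\item 100 non-null singletons;
\item a null singleton $g_0$;
\item the first feature of a null pair $g_1$;
\item the second feature of $g_1$, a null pair $g_2$, and 200 more non-null singletons;
\item null pairs $g_3,\ldots,g_8$, one pair at a time.
\end{enumerate}
Before step 4, a threshold is eligible exactly when $N(t)=0$. From step 4 on, $\phi(t)=2$ and $300\le R(t)\le317$, so a threshold is eligible exactly when no pair seen so far is negative.

If $g_0$ is positive and $g_1$ is negative, the FDP is $1/101$. If $g_0,g_1$ are positive and $g_2$ is negative, it is $2/102$. If $g_1,g_2$ are positive, the expected number of false discoveries is $\frac12+4+2(1-2^{-6})=\frac{207}{32}$. Hence
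\[
\FDR\ge\frac14\cdot\frac1{101}+\frac18\cdot\frac2{102}+\frac14\cdot\frac{207}{32\cdot317}>0.01002>\alpha .
\]
Together with Proposition \ref{prop:real}, this refutes Theorem 2 of \citet{GH24} at the smallest nontrivial group size.

\subsection{The Joint Lasso under the Global Null}

For any $\alpha,\delta\in(0,1)$, the FDR can exceed $1-\delta$ with the statistic used by \citet{GCH24}. This is $W_j=\mathrm{sign}(T_j-\widetilde T_j)\max(T_j,\widetilde T_j)$, where $T_j,\widetilde T_j$ are absolute joint lasso coefficients. Our example has perfectly correlated features within groups, so we specify the lasso solution of minimum Euclidean norm.

Let $g=\lceil2/\alpha\rceil$, choose $L$ with $(1-2^{-g})^L<\delta/2$, and put $K=gL$. Let $Y,U_1,\ldots,U_K$ be independent standard normal variables, and let every feature of $B_k$ equal $U_k$. The knockoffs are an independent copy of the features, and the sample size exceeds $2K$. The chosen solution is obtained by fitting the lasso to the $2K$ distinct columns and splitting each coefficient equally among duplicates. Thus $W_j=\omega_k/|B_k|$ for $j\in B_k$. The law of $\omega$ does not depend on the group sizes and is invariant under coordinate sign changes.

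As the penalty tends to zero, the reduced fit tends to least squares, whose coefficients have distinct absolute values almost surely. We can therefore fix a positive penalty and an integer $b>g$ such that $\max_k|\omega_k|<b\min_k|\omega_k|$ with probability at least $1-\delta/2$. Take $g$ groups of each size $b,b^2,\ldots,b^L$. On this event, larger groups have smaller magnitudes. If all groups of size $b^i$ are positive, then at their smallest magnitude
\[
\phi+N\le b^i+g\sum_{j<i}b^j\le 2b^i\le\alpha R .
\]
The filter thus makes a selection with probability greater than $1-\delta$, and every selection is false.

\section{Discussions}\label{sec:disc}

The naive filter is invalid, but its inflation grows slowly enough to be consistent with the favorable simulations of \citet{GCH24}. For one knockoff copy and groups of up to 314 features, Theorem \ref{thm:naive} guarantees $\FDR<5.7\alpha$. Our lower bounds are worst-case statements. Large inflation of the naive filter requires very large groups, and the construction for the FVG filter uses designed patterns of mixed signs within groups. They do not show that any published list of variants has an inflated FDR.

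Three questions remain open. Theorem \ref{thm:repair} does not treat the boundary $A\theta(c)=1$. It also leaves a factor of two between the $(h,c)$-filter and the lower bound for arbitrary filters. Finally, Theorem \ref{thm:fvg} does not give the best FVG factor at a fixed level and a fixed group size.

\appendix

\section{Proof of Proposition \ref{prop:real} and Two Lemmas}\label{app:prelim}

\begin{proof}[Proof of Proposition \ref{prop:real}]
Let $U_k$, $e_j$ and $e_0$ be independent standard normal variables. Put $X_j=U_k+\delta e_j$ for $j\in B_k$ and $Y=e_0+\sum_{k\text{ non-null}}U_k$. A null group is independent of everything else. In a non-null group, $\mathrm{Cov}(X_j,Y\mid\mathbf X_{-B_k})=1$ for each $j$. So the null set is the prescribed one. The groups are independent, so $M$ independent copies of $\mathbf X$ are exact group knockoffs.

Rank the $M+1$ copies of feature $j$ by absolute sample correlation with $Y$, giving rank $0$ to the largest. Assign the score $\tau_j^*$ to the copy of rank $\kappa_j^*$, and score $0$ to the others. The magnitude, which is the largest score minus the median of the others, equals $\tau_j^*$. For $M=1$ the resulting $W_j$ has the stated form.

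When $\delta=0$, all features of a group share one ranking, and the rankings of the null groups are independent and uniform. In each non-null group, the original has rank $0$ with probability tending to one as the sample size grows. At a fixed sample size, almost surely the rankings for all small $\delta>0$ agree with those for $\delta=0$. Taking the sample size large and then $\delta$ small proves the claim.
\end{proof}

In the rest of the article we work with arrays. Let $V_l^+(t)$ and $V_l^-(t)$ count the null statistics of row $l$ that are at least $t$ and at most $-t$, respectively, and put $V^\pm=\sum_lV_l^\pm$. The sum $V_l^+(t)+V_l^-(t)$ is nonincreasing in $l$ and vanishes for $l>\phi(t)$. For $s>1/M$, let $\theta_M(s)$ be the positive root of $e^\theta+Me^{-s\theta}=M+1$. It increases in $s$, and $\theta_1=\theta$. Define
\[
G_l(s)=\sup_{t>0}\{V_l^+(t)-sV_l^-(t)\}.
\]

\begin{lem}\label{lem:row}
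For $x\ge0$, $\E\{G_l(s)-x\}_+\le e^{-\theta_M(s)x}/\theta_M(s)$.
\end{lem}

\begin{proof}
Reading the null signs of row $l$ in order gives a random walk with steps $1$ and $-s$, of probabilities $1/(M+1)$ and $M/(M+1)$. The exponential of $\theta_M(s)$ times this walk is a martingale of mean one. The maximal inequality gives $\Prob\{G_l(s)\ge y\}\le e^{-\theta_M(s)y}$. Integrate over $y\ge x$.
\end{proof}

\begin{lem}\label{lem:general}
Let $M=1$, $z>1/c$ and $\theta=\theta(cz)$. For groups of size at most $m$, the $(h,c)$-filter satisfies
\[
\FDR\le\alpha\Bigl\{z+\sum_{l=1}^m\frac{e^{-\theta zh(l)}}{\theta\,l\,h(l)}\Bigr\}.
\]
\end{lem}

\begin{proof}
At any threshold, with $\phi=\phi(t)$,
\[
V^+-czV^-\le\sum_{l\le\phi}G_l(cz)\le z\phi h(\phi)+\sum_{l\le\phi}\{G_l(cz)-zh(l)\}_+ .
\]
By \eqref{eq:hc}, and because $\phi h(\phi)\ge lh(l)$ for $l\le\phi$, at the selected threshold
\[
\frac{\FDP}{\alpha}\le\frac{V^+}{\phi h(\phi)+cV^-}\le z+\sum_{l\le m}\frac{\{G_l(cz)-zh(l)\}_+}{lh(l)} .
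\]
Now apply Lemma \ref{lem:row}.
\end{proof}

\section{Proof of Theorem \ref{thm:naive}}\label{app:naive}

Write $\bar\alpha=M\alpha$. Constants $C$ depend only on $M$ and may change from line to line.

\subsection{Upper Bound}

Let $Z=\max_tV^+(t)/\{\phi(t)+V^-(t)\}$. By \eqref{eq:naive}, $\FDP\le\min\{1,\bar\alpha Z\}$. We claim that
\begin{equation}\label{eq:tail}
\Prob(Z\ge r)\le C(M+1)^{-r}\Bigl(1+\frac{\log m}{\log r}\Bigr),\qquad r\ge16 .
\end{equation}
Put $D=\lfloor r^{1/4}\rfloor\ge2$, $\theta=\theta_M(D)$ and $G_l=G_l(D)$. Then $\theta_M(2)\le\theta\le\log(M+1)$ and $e^\theta\ge(M+1)(1-e^{-D\theta_M(2)})$. Since $r<(D+1)^4$, it follows that
\begin{equation}\label{eq:theta}
e^{-\theta r}\le C(M+1)^{-r}.
\end{equation}

Fix an integer $a\ge1$. Suppose that some threshold has $a\le\phi\le aD$ and $V^+\ge r(\phi+V^-)$. There are two cases.

\emph{Case 1: $V^-\le a/(D+1)$.} Since $V_l^++V_l^-$ is nonincreasing in $l$, the first $a$ rows contain at least a fraction $a/\phi$ of the null statistics passing the threshold. Hence
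\[
\sum_{l\le a}G_l\ge\sum_{l\le a}(V_l^++V_l^-)-(D+1)V^-\ge\frac a\phi V^+-a\ge a(r-1).
\]
This implies $\sum_{l\le a}(G_l-r+2)_+\ge a$. By Markov's inequality and Lemma \ref{lem:row}, the last event has probability at most $e^{-\theta(r-2)}/\theta\le Ce^{-\theta r}$.

\emph{Case 2: $V^->a/(D+1)$.} Now $V^-\ge\phi/\{D(D+1)\}$, while $r-D\ge D^4-D\ge D^2(D+1)$. Hence
\[
\sum_{l\le\phi}G_l\ge V^+-DV^-\ge r\phi+(r-D)V^-\ge(r+D)\phi .
\]
This implies $\sum_{l\le aD}(G_l-r-D+1)_+\ge a$, which has probability at most $De^{-\theta(r+D-1)}/\theta\le Ce^{-\theta r}$.

The two final events do not depend on the threshold. At most $1+\log m/\log D$ intervals $[a,aD]$, with $a=1,D,D^2,\ldots$, cover $[1,m]$. A union bound and \eqref{eq:theta} give \eqref{eq:tail}.

As $m\to\infty$, we have $\log\Lambda\sim\log\log\log m$. For all $m$ above some $m_0(M)$, integrating \eqref{eq:tail} over $r\ge\Lambda$ therefore gives
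\[
\E Z\le\Lambda+C(M+1)^{-\Lambda}\Bigl(1+\frac{\log m}{\log\Lambda}\Bigr)\le\Lambda+C .
\]
For $16\le m\le m_0$, both $\E Z$ and $\Lambda$ lie in $[0,C]$, so both directions of the estimate in the theorem hold.

For the explicit bound, apply Lemma \ref{lem:general} with $h\equiv1$ and $c=1$. Write $H=H_m$ and take $\theta=\log\{2-1/(3H)\}$ and $z=\log(3H)/\theta>1$. Then $\theta=\theta(z)$, and the lemma gives $\FDR\le\alpha\{\log(3H)+1/3\}/\theta$. Since $\theta\ge\log2-1/(5H)$ and $3+\log_2H\le3H$,
\[
(3+\log_2H)\,\theta\ge\log H+3\log2-\tfrac35\ge\log(3H)+\tfrac13 .
\]

\subsection{Lower Bound}

We may assume that $m$ is large. Let $r=\lfloor\min\{1/\bar\alpha,\Lambda\}\rfloor-3$. If $r<4$, then $\min\{1,\bar\alpha\Lambda\}<7\bar\alpha$ and there is nothing to prove. So let $r\ge4$, and note that $\bar\alpha\le1/r$.

We build a coherent array with stages $i=1,\ldots,L$. Stage $i$ has $n=\lceil(1+1/r)/\bar\alpha\rceil\ge r$ groups of size $w_i=(r^2+1)^{i-1}$, and all its statistics have magnitude $1/i$. Exactly $r_i$ of its groups are null. The sequence $r_i$ is nondecreasing and takes each value $j\in\{1,\ldots,r\}$ exactly $(M+1)^j$ times. Thus
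\[
L\le(M+1)^{r+1}\le\frac{\log m}{4\log\log\log m}.
\]
Since $\log(\Lambda^2+1)\sim2\log\log\log m$, we have $w_L\le m$ for large $m$.

At the threshold $1/i$ we have $\phi=w_i$. Also $\sum_{j<i}w_j\le w_i/r^2$, so
\begin{equation}\label{eq:Rup}
\bar\alpha R\le\bar\alpha n(1+r^{-2})w_i\le(1+2/r)(1+r^{-2})w_i<2w_i .
\end{equation}
If some group of stage $i$ is negative, then $\phi+N\ge2w_i$ and $1/i$ is not eligible. If all are positive, then $N\le r\sum_{j<i}w_j\le w_i/r$ and $\bar\alpha R\ge(1+1/r)w_i$, so $1/i$ is eligible.

The filter therefore stops at the last entirely positive stage $I$. Put $r_I=0$ if there is none. By \eqref{eq:Rup},
\[
\FDP\ge\frac{\bar\alpha r_I}{(1+2/r)(1+r^{-2})}\ge\bar\alpha r_I(1-3/r)\ge\bar\alpha(r_I-3).
\]
The stages are independent, and all stages with $r_i=j$ fail with probability $\{1-(M+1)^{-j}\}^{(M+1)^j}\le e^{-1}$. Hence $\Prob(r_I<j)\le e^{-(r-j+1)}$ for $1\le j\le r$, and $\E r_I\ge r-1$. We conclude that
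\[
\FDR\ge\bar\alpha(r-4)\ge\min\{1,\bar\alpha\Lambda\}-8\bar\alpha .
\]

\section{Proof of Theorem \ref{thm:repair}}\label{app:repair}

\paragraph{Part (a).} Here $c>1$. Choose $z\in(1/c,1)$ with $Az\theta(cz)>1$, and write $\theta=\theta(cz)$. The sum in Lemma \ref{lem:general} is at most
\[
\frac{e^{-\theta zA_0}}{\theta A_0}\sum_{l=1}^\infty\frac1{l\{\log(l+2)\}^{Az\theta}} .
\]
The series converges, so this is at most $1-z$ for all large $A_0$.

\paragraph{Preparation for the lower bounds.} Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with one positive value, one negative value and negative mean. Let $\gamma>0$ solve $\E e^{\gamma\xi_1}=1$, and put $\mu=\E(\xi_1e^{\gamma\xi_1})>0$. The large deviation rate at $\mu$ is $\gamma\mu$. Cram\'er's theorem therefore gives, with $n(b)=\lceil b/\mu\rceil$,
\begin{equation}\label{eq:cramer}
\Prob(\xi_1+\cdots+\xi_{n(b)}\ge b)\ge e^{-(\gamma+o(1))b},\qquad b\to\infty .
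\end{equation}

Both constructions below have $A>0$ and use coherent arrays with stages $i=i_0,\ldots,i_1$. Stage $i$ has $O(\log i)$ groups of size $w_i=i!$ and magnitude $1/i$. We take $i_0$ so large that, for every $i$, the stages before $i$ contain at most $w_i$ features in total. At the threshold $1/i$ we have $\phi=w_i$ and $h_i:=h(w_i)=(A+o(1))\log i$.

\paragraph{Part (c).} Increasing $A$ or $c$ only removes eligible thresholds, so we may assume $A>0$ and $c>1$. For $\pi\in[\alpha,1)$, let $\eta(\pi)$ be the positive root of
\[
e^{\alpha\eta}+\pi e^{-c\eta}=1+\pi .
\]
For $\eta=\eta(\alpha)$, we have $\eta\le(e^{\alpha\eta}-1)/\alpha=1-e^{-c\eta}$. The function $e^{x/2}+\sqrt{1-x}$ decreases on $[0,1)$, because $e^x\le1/(1-x)$. Hence
\[
e^{\eta/2}+e^{-c\eta/2}\le e^{\eta/2}+\sqrt{1-\eta}\le2,
\]
and so $\eta(\alpha)\le2\theta(c)$. By continuity we can fix $\pi\in(\alpha,1)$ with $A\eta(\pi)<1$.

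Declare each group null independently with probability $2\pi/(1+\pi)$. The groups are then independently negative with probability $\pi/(1+\pi)$. Give a group the value $\xi=\alpha$ if it is positive and $\xi=-c$ otherwise, so that $\gamma=\eta(\pi)$. Let stage $i$ have $n(h_i+c)$ groups. If their values sum to at least $h_i+c$, then
\[
\alpha R(1/i)-cN(1/i)\ge w_i(h_i+c)-cw_i=w_ih_i,
\]
and $1/i$ is eligible. These events are independent. By \eqref{eq:cramer} their probabilities are at least $i^{-A\eta(\pi)-o(1)}$, which is not summable. So the $(h,c)$-filter makes a selection with probability tending to one as $i_1\to\infty$.

Given $W$, a positive group is null with probability $\pi$ and a negative group is null with probability one. Any nonempty set chosen from $W$ and independent randomness thus has conditional expected FDP at least $\pi$. For a filter that selects whenever the $(h,c)$-filter does, the FDR averaged over null sets exceeds $\alpha$ when $i_1$ is large. It therefore exceeds $\alpha$ for some fixed null set.

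\paragraph{Part (b).} By (c) we may assume $A>0$ and $c>1$. Choose $z\in(1,1/\alpha)$ with $Az\theta(cz)<1$. Apply \eqref{eq:cramer} to equally likely values $1$ and $-cz$, for which $\gamma=\theta(cz)$. Let stage $i$ have $n_i=n(zh_i)$ null groups, and let $\nu_i$ be the number of these that are negative. Let $x_i$ be the largest integer with $(n_i-x_i)-czx_i\ge zh_i$, and put $y_i=n_i-x_i$. For large $i$ we have $x_i\ge0$,
\[
y_i=z(h_i+cx_i)+O(1),\qquad \Prob(\nu_i\le x_i)\ge i^{-Az\theta(cz)-o(1)} .
\]
Add $d_i=\lceil(h_i+cx_i+c)/\alpha\rceil-y_i$ non-null groups to stage $i$. This number is nonnegative for large $i$ because $z\alpha<1$. At the threshold $1/i$,
\[
\nu_i\le N/w_i\le\nu_i+1,\qquad d_i+n_i-\nu_i\le R/w_i\le d_i+n_i-\nu_i+1 .
\]
So $\nu_i\le x_i$ makes $1/i$ eligible. As in (c), the filter makes a selection with probability tending to one as $i_1\to\infty$.

Conversely, if $1/i$ is eligible, then $h_i+c\nu_i\le\alpha(d_i+n_i-\nu_i+1)$. This gives $(c+\alpha)(\nu_i-x_i)\le c+2\alpha$, and so $\nu_i\le x_i+1$. There are then at least $w_i(y_i-1)$ false discoveries and at most $w_i(d_i+1)$ true ones. Every eligible threshold thus has
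\[
\FDP\ge\frac{y_i-1}{y_i+d_i},
\]
and the right side tends to $z\alpha>\alpha$. Taking $i_0$ large and then $i_1$ large gives $\FDR>\alpha$.

\section{Proof of Theorem \ref{thm:fvg}}\label{app:fvg}

Put $\beta=M\alpha/c$ and $\zeta=\sup_xS_x/x$. By \eqref{eq:fvg},
\[
\FDP\le\beta\sum_lv_l\sup_t\frac{V_l^+(t)}{1+V_l^-(t)} .
\]
In an array the budgets are fixed, and each supremum is stochastically at most $\zeta$. This proves the upper bound.

\subsection{Attaining the Bound}

Suppose that magnitudes within a row are distinct. Let $P_l(x)$ be the number of positive statistics before the $x$-th negative one in row $l$. We count all positive statistics if the row has fewer than $x$ negative ones, and set $P_l(0)=0$. Define the bounded nondecreasing function
\[
\Psi(R)=\sum_lP_l(\lfloor v_l\beta R\rfloor).
\]
A feasible selection of size $R$ is contained in the set counted by $\Psi(R)$. Let $R^*$ be the largest integer with $R^*\le\Psi(R^*)$. Monotonicity gives $\Psi(R^*)=R^*$, so the set counted by $\Psi(R^*)$ is feasible. It is therefore the output of the filter.

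\paragraph{The array.} Fix integers $n$ and $J$. There are $n$ null groups. Let $u_k$ be the base label that the random permutation of null group $k$ sends to $0$. Then $u=(u_1,\ldots,u_n)$ is uniform on a set of size $Q=(M+1)^n$, and a feature of null group $k$ is positive exactly when its base label is $u_k$. Let $S_x(u)$ count the zeros of $u$ before its $x$-th nonzero entry, or all zeros if there is no such entry. Let $x(u)\in\{1,\ldots,n\}$ maximize $S_x(u)/x$, and call the maximum $\zeta_n$. By monotone convergence, $\E\zeta_n\to\E\zeta$.

There are $m=1+J+Q$ rows. Define
\[
v=\Bigl\{2+J+\sum_{u'}\frac1{x(u')}\Bigr\}^{-1},\quad R_0=\frac1{v\beta},\quad d_y=nm(Q+2)^y,\quad b_y=\lceil yR_0\rceil-d_y .
\]
As $\alpha\to0$, $R_0\to\infty$ while $v$ and the $d_y$ stay fixed. We may thus assume $0<b_1<\cdots<b_n$. We list the entries of each row in decreasing order of magnitude. Non-null entries have fixed signs.
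\begin{itemize}
\item One \emph{baseline row} has budget $2v$. Its non-null entries come first, and $b_n$ of them are positive. For $y=1,\ldots,n$, exactly $b_y$ positive entries precede both the $2y$-th and the $(2y+1)$-th negative entry. The null groups come last, with base label $0$.
\item Each of $J$ \emph{main rows} has budget $v$. It lists the null groups in order, with base label $0$, and then only negative non-null entries.
\item For each $u'\in\{0,\ldots,M\}^n$, a \emph{detector row} has budget $v/x(u')$. It lists the null groups in order, with base labels $u'_1,\ldots,u'_n$, then $d_{x(u')}$ positive non-null entries, and then only negative ones.
\end{itemize}
Use enough negative non-null entries that all rows have the same length $K$. The $i$-th non-null entries of the rows form the $i$-th non-null group. Order the rows by nonincreasing budget, and index the features of each group in this order. Fix $2>\lambda_1>\cdots>\lambda_K>1$, and give position $i$ of row $l$ the magnitude $v_l\lambda_i$. The magnitudes in the baseline row exceed all others, and each group keeps one position throughout the remaining rows. Sorting the groups therefore produces exactly these rows. The $v_l$ sum to one and are the proportional budgets.

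\paragraph{The output.} Call $y=\lfloor R/R_0\rfloor$ the level of an integer $R$, so that $R\ge\lceil yR_0\rceil$. The argument $\lfloor v_l\beta R\rfloor$ equals $2y$ or $2y+1$ in the baseline row, $y$ in a main row, and $\lfloor y/x(u')\rfloor$ in a detector row. For $1\le y\le n$, the contributions to $\Psi(R)$ are as follows.
\begin{itemize}
\item The non-null entries of the baseline row contribute $b_y$.
\item Detectors with $x(u')>y$ contribute nothing.
\item The non-null entries of a detector with $x(u')=y$ contribute $d_y$ if $u'=u$, and nothing otherwise.
\item The non-null entries of the remaining detectors, together with all null entries of the array, contribute at most $Qd_{y-1}+nm<d_y$.
\end{itemize}
If $y\ne x(u)$, then $\Psi(R)<b_y+d_y\le R$. If $y>n$, then $\Psi(R)\le b_n+(Q+1)d_n<(n+1)R_0\le R$ for small $\alpha$. If $y=x(u)$, then
\[
\lceil yR_0\rceil\le\Psi(R)\le\lceil yR_0\rceil+d_y,
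\]
and the integer $\lceil yR_0\rceil$ itself has level $y$. Hence $R^*$ has level $x(u)$ and $R^*\le x(u)R_0+d_n+1$.

The main rows alone give $JS_{x(u)}(u)$ false discoveries, so $\FDP\ge J\zeta_n/(R_0+d_n+1)$. Along these arrays,
\[
\liminf_{\alpha\to0}\frac{\FDR}{\alpha}\ge Jv\,\frac Mc\,\E\zeta_n\ge\frac{J}{J+Q+2}\cdot\frac Mc\,\E\zeta_n .
\]
Letting $J\to\infty$ and then $n\to\infty$ gives the limit in the theorem.

\subsection{Bounds on the Constant}

We use the ballot theorem of \citet{T67}. It states that if $\nu_1,\nu_2,\ldots$ are i.i.d.\ nonnegative integers with mean $\gamma<1$, then
\[
\Prob(\nu_1+\cdots+\nu_x<x\text{ for all }x\ge1)=1-\gamma .
\]
The increments of $S_x$ are i.i.d., with $\Prob(S_1\ge j)=(M+1)^{-j}$ and mean $1/M$. Since $S_x/x\to1/M$, we have $\zeta\ge1/M$, and the supremum is attained whenever $\zeta>1/M$. Applying the ballot theorem to $kS_x$ for $k<M$, we obtain
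\[
\Prob(\zeta\ge1/k)=k/M,\qquad k=1,\ldots,M .
\]
It follows that $H_M\le M\,\E\min\{\zeta,1\}\le1+H_{M-1}$. Also
\[
\E(\zeta-1)_+\ge\E(S_1-1)_+=\frac1{M(M+1)},
\]
which gives $\rho_M\ge H_{M+1}$. For $M\ge2$, heads ever lead tails by $j$ with probability $M^{-j}$. Therefore
\[
\E(\zeta-1)_+\le\E\sup_x(S_x-x)_+\le\sum_{j\ge2}M^{-j}\le\frac1M,
\]
which gives $\rho_M\le H_{M-1}+2$. For $M=1$ this bound follows from $\rho_1\le1.93$.

Finally, let $M=2$. We have $\zeta\ge3/5$ if the walk with steps $+5$ for heads and $-3$ for tails ever reaches $[3,\infty)$. On first doing so it is at most $7$. The positive root of $e^{5\gamma}+2e^{-3\gamma}=3$ is below $0.05$, so optional stopping gives $\Prob(\zeta\ge3/5)\ge e^{-0.35}>0.7$. Hence
\[
\E\min\{\zeta,1\}\ge\tfrac12+\tfrac1{10}(0.7)+\tfrac25\cdot\tfrac12=0.77 .
\]
Conditioning on $S_1$, and using $\E(S_1-g)_+=3^{-g}/2$ for integers $g\ge0$, gives
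\[
\E(\zeta-1)_+\ge\E(\max\{S_1,S_2/2\}-1)_+=\tfrac16+\tfrac1{48}+\tfrac1{54}>0.206 .
\]
Thus $\rho_2>2(0.77+0.206)>1.95$.

\end{document}
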